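# The Worst Case of Greedy Sampling Set Selection with Graph Spectral Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral-proxy algorithm of Anis, Gadde and Ortega repeatedly samples the node at which the smoothest signal vanishing on the current set is largest. Its purpose is to maximize an order-$k$ estimate of the cutoff frequency. We determine by how much it can miss the optimum. Consider combinatorial Laplacians of connected weighted graphs with $N$ nodes and a large budget $r$, where $N$ is at least a fixed power of $r$. The worst-case approximation ratio is $\min\{N,(2^r\sqrt N)^{1/k}\}$, up to powers of $r$ multiplying $N$ in each term. If $k\ge\log N$ and the algorithm may take $s<r$ extra samples, the ratio is bounded exactly when $r\log(s+2)=O(k(s+1))$. For the normalized Laplacian, we construct unweighted graphs of bounded degree on which every run without extra samples, at every order $k\le N^{c(\varepsilon)}$, loses a factor $N^{1-1/(2k)-\varepsilon}$. The selected set amplifies noise by at least $\exp(N^{c(\varepsilon)})$, while another set of the same size amplifies it by at most $\sqrt N$.

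## I. Introduction

A smooth signal on a graph can be recovered from its values on a few nodes, provided that the nodes are well placed. The quality of a placement is described by the range of frequencies that it determines and by the sensitivity of the reconstruction to noise. Both are defined through eigenvectors, which are expensive to compute on large graphs.

Anis, Gadde and Ortega [1] avoid this computation. They estimate the cutoff frequency of a set $S$ by a quantity $\Omega_k(S)$ that involves only the $k$th power of a variation operator, and they raise this estimate one node at a time. The order $k$ controls the accuracy, and in their experiments larger orders give better sets. They prove no approximation guarantee, and they list the search for an algorithm with such a guarantee as an open problem.

This leaves two questions about their algorithm. What does it guarantee at a given order? How much must the order or the number of samples be raised to bring it within a constant factor of the optimum? We answer both with upper bounds and matching examples.

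### A. Related work

*1) Graph sampling:* Uniqueness sets for bandlimited graph signals were introduced by Pesenson [2]. The greedy rule first appeared in [3]. It has been applied to active learning [4], compared with later selection methods [5], [6], and its objective has been carried over to multigraphs [7]. When the eigenvectors are known, the exact cutoff frequency can be maximized in polynomial time [8]. Maximizing the smallest eigenvalue of a grounded Laplacian, formally the case $k=1/2$, is NP-hard [9].

Guarantees exist for a different greedy method, which minimizes a Bayesian mean squared error [10], [11]. The lower bound in [11] uses Hadamard matrices, as one of ours does. We know of no earlier worst-case analysis of the rule of [1] at finite order.

*2) Pivoting and greedy approximation:* It is observed in [1] that the limit $k=\infty$ is Gaussian elimination with partial pivoting on the eigenvector matrix. Partial pivoting has exponential growth on Wilkinson's matrix [12]. The closest earlier result is due to Sorensen and Embree [13]. For an $N\times r$ matrix with orthonormal columns, they show that the inverse of the selected submatrix has norm less than $2^r\sqrt{Nr/3}$, and they give a nearly matching matrix. Reduced-basis greedy methods have also been analyzed through triangular matrices and their determinants [14], [15].

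Our upper bound uses this triangular-matrix method, and our example without oversampling contains Wilkinson's sign pattern. The earlier examples do not settle the present questions, for two reasons. First, the low eigenvectors of a Laplacian with a large spectral gap are constrained by the nonnegativity of the edge weights. Second, at finite order the algorithm can detect a badly observed low-frequency signal, which elimination ignores.

### B. Contributions of this work

1. For every variation operator, order and amount of oversampling, we prove an approximation guarantee for the greedy rule (Theorem 1).
2. We give matching examples among weighted combinatorial Laplacians, for $r$ large and $N$ at least a fixed power of $r$ (Theorem 2). Without oversampling the bounds agree up to powers of $r$. For $k\ge\log N$, they also determine which combinations of order and oversampling give a bounded ratio (Corollary 1). These examples prescribe the first node, which the algorithm leaves arbitrary. Doubling the graph and the budget removes this condition (Proposition 1).
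3. For the normalized Laplacian and no oversampling, we give unweighted graphs of maximum degree $31$ on which the rule fails at all orders up to a small power of $N$, however ties are broken (Theorem 3).

Section II fixes notation. Section III proves the guarantees. Sections IV and V contain the weighted and unweighted examples, and Section VI concludes. Two estimates used in Section V are proved in the Appendix.

## II. Background

### A. Notation

A graph has $N$ nodes, weight matrix $W$ and degree matrix $D=\operatorname{diag}(d_x)$. A variation operator is a real $N\times N$ matrix $L$. Our examples are undirected and use the combinatorial Laplacian $D-W$ or the normalized Laplacian $I-D^{-1/2}WD^{-1/2}$. The restriction of a signal $f$ to a set $S$ is $f_S$.

For symmetric positive semidefinite $L$, let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues and $V$ the span of the first $r$ eigenvectors. Put
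$$\sigma(S)=\min_{0\ne f\in V}\|f_S\|/\|f\|.$$
Least-squares reconstruction in $V$ amplifies sample noise by $1/\sigma(S)$ in the worst case.

### B. The cutoff estimate and the greedy rule

Following [1], define
$$\Omega_k(S)=\min_{\phi\ne0,\ \phi_S=0}\left(\frac{\|L^k\phi\|}{\|\phi\|}\right)^{1/k},\qquad \Omega_k^*(r)=\max_{|S|=r}\Omega_k(S).$$
A minimizer $\phi$ is a *smoothest signal* for $S$. The function $\Omega_k$ is nondecreasing in $S$.

**Definition 1 (Run).** A *run of order $k$* starts from $S_0=\emptyset$ and sets $S_{j+1}=S_j\cup\{v_{j+1}\}$, where $v_{j+1}$ maximizes $|\phi_j(v)|$ for some smoothest signal $\phi_j$ for $S_j$.

This is Algorithm 1 of [1] in exact arithmetic. For symmetric positive semidefinite $L$, the min-max principle and Jensen's inequality give
$$\Omega_k(S)\le\lambda_{|S|+1},\qquad \frac{\phi^\top L\phi}{\|\phi\|^2}\le\frac{\|L\phi\|}{\|\phi\|}\le\left(\frac{\|L^k\phi\|}{\|\phi\|}\right)^{1/k}. \tag{1}$$
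We also have
$$\Omega_k(S)^k\ge\lambda_{r+1}^k\,\sigma(S)/\sqrt2. \tag{2}$$
Indeed, suppose $\phi=f+e$ vanishes on $S$, with $f\in V$ and $e\perp V$. Then $\sigma(S)\|f\|\le\|e\|$, so $\|e\|\ge\sigma(S)\|\phi\|/\sqrt2$.

Given the eigenvectors, strong rank-revealing QR [16] finds $r$ nodes with $\sigma(S)\ge(1+4r(N-r))^{-1/2}$ in polynomial time. By (1) and (2), that set is within a factor $(8rN)^{1/(2k)}$ of $\Omega_k^*(r)$. Any larger loss is therefore due to the greedy rule and not to the objective.

## III. Guarantees for the Greedy Rule

We allow the algorithm $t-1$ extra samples and compare it with the best set of size $r$. Let
$$\beta_t=(t+1)^{t+1}/t^t,$$
so that $\beta_1=4$ and $\beta_t\le e(t+1)$.

**Theorem 1.** *Let $k,r,t\ge1$ and $r+t\le N$. For every variation operator, every run of order $k$ satisfies*
$$\Omega_k^*(r)\le\left(\frac{e(r+t)^{3/2}}{t}\,\sqrt N\,\beta_t^{\,r/(2t)}\right)^{1/k}\Omega_k(S_{r+t-1}). \tag{3}$$
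*For the combinatorial Laplacian of a connected graph, it also satisfies*
$$\Omega_k^*(r)\le4(r+1)N\,\Omega_k(S_r). \tag{4}$$

*Proof.* Scale the smoothest signals so that $\phi_j(v_{j+1})=\|\phi_j\|_\infty=1$. Put $n=r+t$, $\mu=\Omega_k(S_{n-1})$ and $\Phi=[\phi_0,\dots,\phi_{n-1}]$. Then $\|L^k\Phi\|\le\sqrt{nN}\mu^k$. The rows $v_1,\dots,v_n$ of $\Phi$ form a unit lower triangular matrix $T$ with entries in $[-1,1]$. Let $s_1\ge\dots\ge s_n$ be its singular values.

Consider a submatrix of $T$ with rows $i_1<\dots<i_r$ and columns $j_1<\dots<j_r$. If its $(a,b)$ entry is nonzero, then $b\le j_b\le i_a\le a+t$. Multiply each entry by $z^{a-b}$, where $z^2=t/(t+1)$. This preserves the determinant, and each row now has squared norm at most $\sum_{l\ge-t}z^{2l}=\beta_t$. By Hadamard's inequality, every $r\times r$ minor of $T$ has modulus at most $\beta_t^{r/2}$.

The matrix of these minors has order $\binom nt$ and norm $s_1\cdots s_r$. Hence
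$$1=\det T\le s_1\cdots s_r\,s_{r+1}^t\le(en/t)^t\beta_t^{r/2}s_{r+1}^t.$$
There is a space of dimension $r+1$ on which $\|\Phi c\|\ge\|Tc\|\ge s_{r+1}\|c\|$. For any $r$ nodes, it contains a vector $c\neq0$ such that $\Phi c$ vanishes on them. Thus $\Omega_k^*(r)^k\le\sqrt{nN}\mu^k/s_{r+1}$, which proves (3).

For (4), take $t=1$ and define the pseudometric $d(x,y)=\max_{j\le r}|\phi_j(x)-\phi_j(y)|$. The nodes $v_1,\dots,v_{r+1}$ are at mutual distance at least $1$. Any values $c_i$ on them with $\|c\|_\infty=1$ therefore have the $2$-Lipschitz extension $g(x)=\min_i(c_i+2d(x,v_i))$. By (1),
$$g^\top Lg\le4\sum_{j\le r}\phi_j^\top L\phi_j\le4(r+1)N\mu.$$
The harmonic extension of $c$ has no more energy than $g$ and has norm at least $1$. Harmonic extensions form a space of dimension $r+1$, so $\lambda_{r+1}\le4(r+1)N\mu$. Now apply (1). ∎

With $r$ samples, (3) contains the factor $2^{r/k}$. With $2r$ samples, the whole ratio is at most $(O(r\sqrt N))^{1/k}$.

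## IV. Matching Examples on Weighted Graphs

### A. Statement of the bounds

In this section $L$ is a combinatorial Laplacian. The signal $\phi_0$ is then constant, so a run may start at any node.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k,t\ge1$, $r\ge C$ and $N\ge r^C$. Assume one of two cases:*

- *(I) $t=1$ and $\Lambda=2^r$.*
- *(II) A Hadamard matrix of order $h$ exists with $\max(t,2)<h\le r/3$, and $\Lambda=(h/2)^{r/(t+h)}$.*

*Then there are a complete graph on $N$ nodes, with weights in $[1/(3N),N^2]$, and a node $p_0$ such that every run of order $k$ starting at $p_0$ satisfies*
$$\frac{\Omega_k^*(r)}{\Omega_k(S_{r+t-1})}\ge\min\left\{\frac N{r^C},\left(\frac{\Lambda\sqrt N}{r^C}\right)^{1/k}\right\}. \tag{5}$$

Let $\rho_k(N,r,t)$ be the supremum of the left side of (5) over all connected weighted graphs on $N$ nodes and all runs.

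**Corollary 1.** *(a) For $r\ge C$, $N\ge r^C$ and every $k$,*
$$\min\left\{\frac N{r^C},\left(\frac{2^r\sqrt N}{r^C}\right)^{1/k}\right\}\le\rho_k(N,r,1)\le\min\left\{8rN,\left(8r^{3/2}2^r\sqrt N\right)^{1/k}\right\}.$$
*(b) Along any sequence with $r\to\infty$, $N\ge r^{2C}$, $k\ge\log N$ and $1\le t\le r$, the ratio $\rho_k(N,r,t)$ is bounded if and only if $r\log(t+1)=O(kt)$.*

*Proof.* Part (a) combines the two theorems. In (b), the $k$th root of any fixed power of $N$ is bounded, so sufficiency follows from (3). Suppose instead that $r\log(t+1)/(kt)\to\infty$ along a subsequence. Since $\log(t+1)\le k$, we have $t=o(r)$ there. Apply case (II) with $h$ the power of two in $(2t,4t]$. Then $\Lambda\ge(t+1)^{r/(5t)}$, and both terms of (5) tend to infinity. ∎

Paley's construction [17] gives a Hadamard matrix of order $p+1$ for each prime $p\equiv3\pmod 4$. As $t\to\infty$ with $t\le r/4$, we may therefore take $h=(1+o(1))t$. Then $\log\Lambda\sim(r/2t)\log t$, which matches the exponent in (3), including its constant.

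The graph will consist of $r$ large cells and a few single nodes called probes. A low-frequency signal is constant on each cell, and a probe reads approximately an average of the cell values. The algorithm first takes the probes. It then takes the cells that dominate these averages, which makes $t$ of its earlier samples almost redundant.

Below, $r^{O(1)}$ denotes a power of $r$ with an absolute exponent, independent of $k$.

### B. Ladders

We first construct the averages. Put $q=1-1/r$. A *block* is a pair $(X_b,Y_b)$ of matrices with $t$ rows, of one of two kinds.

- In an *identity block*, $X_b=Y_b=I_t$.
- In a *Hadamard block*, $X_b$ consists of $t$ nonconstant rows of a Hadamard matrix of order $h$ whose first row is all ones, and $Y_b=(X_b+\mathbf 1\mathbf 1^\top)/h$.

A *ladder* consists of $J\ge2$ blocks with positive weights $w_b$ that sum to one. Set
$$X=[X_1,\dots,X_J],\qquad Y=[w_1Y_1,\dots,w_JY_J],\qquad\tau=w_J.$$
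Each $Y_b$ is nonnegative with unit row sums, $Y_bX_b^\top=I$, and $X_bX_b^\top$ is diagonal. The same three properties therefore hold for $X$ and $Y$.

Let $n$ be the number of columns, and let $n_0$ be the number of columns outside the last block. We require $n\le r-t$, which implies $tJ\le r$ and $q^{-J}\le3$. We now choose the weights. For $1\le b<J$, we also choose a right inverse $R_b$ of $Y$ supported on the blocks after $b$.

In case (I), all blocks are identity blocks, and $w_{b+1}+\dots+w_J=(1+q)^{-b}$ for $0\le b<J$. The vector $R_b$ equals $(1+q)^b$ on all blocks after $b$.

In case (II), $J$ is even and the kinds alternate, beginning with a Hadamard block. We take $w_{b+1}=2w_b/(qh)$ after a Hadamard block and $w_{b+1}=w_b/q$ after an identity block. Thus $w_a\le3w_b$ whenever $a\ge b$. The matrix $R_b$ equals $X_{b+1}^\top/w_{b+1}$ on block $b+1$ and is zero elsewhere.

In the two cases, respectively,
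$$2^{1-J}\le\tau\le2^{2-J},\qquad \frac{(2/h)^{J/2}}{3r}\le\tau\le3(2/h)^{J/2}. \tag{6}$$

**Lemma 1.** *There are vectors $\psi_1,\dots,\psi_{n_0}\in\ker Y$ with $\psi_i(l)=0$ for $l<i$, $\psi_i(i)=1$, and $|\psi_i(l)|\le q$ for $l>i$. If $Yc=0$ and $c-\sum_ia_i\psi_i$ vanishes on the first $n_0$ coordinates, then $|a_i|\le4r\|c\|_\infty$ for all $i$.*

*Proof.* For a column $i$ in block $b<J$, put $\psi_i=e_i-R_bYe_i$. The weights were chosen so that $\|R_bYe_i\|_\infty\le q$. This proves the first claim.

For the second claim, subtract the terms $a_i\psi_i$ one block at a time. Write $c_{>b}$ for the part of $c$ after block $b$. We claim that the residual after block $b$ lies in $c_{>b}+\operatorname{range}R_b$. Processing a block deletes the residual's entries on that block and adds a vector in the range of the corresponding right inverse. Moreover, for any vector in $\operatorname{range}R_b$, the part after block $b+1$ lies in $\operatorname{range}R_{b+1}$, because it is constant in case (I) and zero in case (II). The claim follows by induction.

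The residual also lies in $\ker Y$, so it equals $c_{>b}-R_bYc_{>b}$. The last term has entries of modulus at most $\|c\|_\infty$ in case (I), and at most $3tJ\|c\|_\infty$ in case (II). The coefficients for block $b+1$ are entries of this residual, and those for block $1$ are entries of $c$. ∎

### C. Construction of the graph

*1) The low-frequency space:* Put $M=\lfloor N/(3r^2)\rfloor$ and $\delta=1/M$. Divide the nodes into probes $p_0,\dots,p_t$ and $r$ cells of sizes $M_i$. We take $M_i=M$ for $i\le n$ and $M_i\ge2rM$ for $i>n$. Pad $Y$ with zero columns to width $r$.

For $c\in\mathbb R^r$, define the convex combination
$$\bar c=\frac{\sum_iM_ic_i+(1+\delta)\sum_j(Yc)_j}{N-1+t\delta}.$$
Let $Ec$ be the signal that equals $c_i$ on cell $i$, equals $\bar c$ at $p_0$, and equals $(1+\delta)(Yc)_j-\delta\bar c$ at $p_j$ for $j\ge1$. Its mean over all nodes is $\bar c$. Thus $V=\operatorname{range}E$ contains the constants, and a signal in $V$ vanishes at $p_0$ exactly when its mean is zero.

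Let $P$ be the orthogonal projector onto $V$. Each row of $E$ has $\ell_1$ norm at most $2$, and its negative part has $\ell_1$ norm at most $\delta$. The matrix $E^\top E$ is $\operatorname{diag}(M_i)$ plus a positive semidefinite matrix of norm at most $4r$. Its inverse is therefore within $4r/M^2$ of $\operatorname{diag}(1/M_i)$. From $P=E(E^\top E)^{-1}E^\top$ we obtain
$$P_{xy}\ge-\frac{20r}{M^2},\qquad P_{xx}\le\frac4M,\qquad\|f\|_\infty\le\frac{2\|f\|}{\sqrt M}\quad(f\in V). \tag{7}$$

*2) The intended smoothest signals:* Put $m=t+n_0$. Call $p_0,\dots,p_t$, followed by cells $1,\dots,n_0$, the *sites* $1,\dots,m+1$. Let $V_j$ consist of the signals in $V$ that vanish on the first $j$ sites. We define $\chi_1,\dots,\chi_m\in V_1$ through their cell values.

- For $j\le t$, use row $j$ of $X$ on the first $n$ cells. Choose the value on cell $n+j$ to make the mean zero.
- For $j=t+i$, use $\psi_i$ on the first $n$ cells. Choose the value on cell $r$ to make the mean zero.

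All other cell values are zero. The correcting values have modulus at most $1/2$.

For $j,l\le t$ we have $\chi_j(p_l)=1+\delta$ if $l=j$, and $\chi_j(p_l)=0$ otherwise. The signals $\chi_1,\dots,\chi_t$ are mutually orthogonal. The remaining $\chi_j$ vanish at all probes. In every case $|\chi_j|$ is largest exactly on site $j+1$, and $V_j=\mathbb R\chi_j\oplus V_{j+1}$.

Let $\Pi_j:V_1\to V_j$ be the projection along $\chi_1,\dots,\chi_{j-1}$. When $f\in V_1$ is reduced in this way, its first $t$ coefficients are $f(p_j)/(1+\delta)$. Lemma 1 bounds the remaining coefficients by $r^{O(1)}\|f\|_\infty$. Since $\|\chi_j\|\le2\sqrt N$, (7) gives $\|\Pi_j\|\le r^{O(1)}$.

On $V_1$, define $B=\sum_{j=1}^{m+1}\Pi_j^*\Pi_j$. Then $\|B\|\le r^{O(1)}$. For $j\le m$ and $f\in V_j$,
$$f^\top Bf=j\|f\|^2+\sum_{l>j}\|\Pi_lf\|^2\ge j\|f\|^2+\operatorname{dist}(f,\mathbb R\chi_j)^2, \tag{8}$$
with equality at $f=\chi_j$. For $l\le j\le t$, orthogonality gives $\Pi_l^*\chi_j=\chi_j$. Hence $B\chi_j=j\chi_j$ for $j\le t$.

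*3) The Laplacian:* Set $\Delta=N/r^6$ and $\epsilon=M/(12N\|B\|)$, so that $1/\epsilon\le r^{O(1)}$. Let $K\supset V$ be the space of signals that are constant on each cell, with orthogonal projector $P_K$. On the four orthogonal spaces
$$\mathbb R\mathbf 1,\qquad V_1,\qquad K\cap V^\perp,\qquad K^\perp,$$
let $L$ act as $0$, $(I+\epsilon B)^{1/(2k)}$, $\Delta I$ and $N\Delta I$, respectively. Then
$$L=I-\tfrac1N\mathbf 1\mathbf 1^\top+(\Delta-1)(I-P)+(N-1)\Delta(I-P_K)+F,$$
where $F=PFP$ and $\|F\|\le\epsilon\|B\|$. The entries of $P_K$ are nonnegative. For $x\ne y$ and large $r$, (7) therefore gives
$$L_{xy}\le-\frac1N+\frac{20r\Delta}{M^2}+\frac{4\epsilon\|B\|}M\le-\frac1{3N}.$$
Also $L\mathbf 1=0$ and $\|L\|\le N^2$. So $L$ is a Laplacian with weights in the stated range. The operator $A=L^{2k}$ is at most $2$ on $V$ and at least $\Delta^{2k}$ on $V^\perp$.

### D. Behavior of the algorithm

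**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Suppose that*
$$\tau\ge\tau_0:=r^{C_1}\sqrt N\,\Delta^{-k}. \tag{9}$$
*Let $S$ consist of one node from each of the first $j$ sites, where $1\le j\le m$. Then every smoothest signal for $S$ attains its largest modulus only on site $j+1$.*

*Proof.* We first show that every $f\in V$ satisfies
$$\operatorname{dist}(f,V_j)\le\Gamma\|f_S\|_\infty,\qquad\Gamma=r^{O(1)}\sqrt N/\tau. \tag{10}$$
It suffices to interpolate $f_S$ by a signal in $V$ whose values are at most $r^{O(1)}\|f_S\|_\infty/\tau$. After subtracting the constant $f(p_0)$, we need an interpolant of mean zero. Assign the prescribed values to the sampled cells. Use the right inverse $X_J^\top/\tau$ on the last block to obtain the prescribed values of $Yc$. Finally, use cell $r$ to make the mean zero. This proves (10).

Let $\phi$ be a unit smoothest signal and put $f=P\phi$. Testing with $\chi_j$ gives $\phi^\top A\phi\le1+\epsilon j\le2$. Hence $\|\phi-f\|\le2\Delta^{-k}$, and the same bound holds for $\|f_S\|_\infty$. By (10), some $g\in V_j$ lies within $\eta=2\Gamma\Delta^{-k}$ of $f$. By (9), $\eta\le r^{O(1)-C_1}$. Now
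$$\|g\|^2=1+O(\eta),\qquad g^\top Ag\le f^\top Af+O(\eta)\le1+\epsilon j+O(\eta).$$
Inequality (8) yields $\operatorname{dist}(g,\mathbb R\chi_j)^2=O(\eta/\epsilon)$. After a choice of sign, and using (7),
$$\Big\|\phi-\frac{\chi_j}{\|\chi_j\|}\Big\|=O\Big(\sqrt{\eta/\epsilon}\Big),\qquad\Big\|\phi-\frac{\chi_j}{\|\chi_j\|}\Big\|_\infty=O\Big(\sqrt{\eta/(\epsilon M)}\Big). \tag{11}$$

Suppose $j>t$. The modulus of $\chi_j/\|\chi_j\|$ on site $j+1$ exceeds its modulus elsewhere by at least $1/(r\sqrt N)$. For large $C_1$, the second error in (11) is less than half of this margin.

Suppose $j\le t$. Then $\chi_j$ is an eigenvector of $A$ that vanishes on $S$, so it is an eigenvector of the principal submatrix $A_{S^c}$. By (11), no smoothest signal is orthogonal to it. The lowest eigenspace of $A_{S^c}$ is therefore exactly $\mathbb R\chi_j$. ∎

*Proof of Theorem 2.* Assume (9). By Lemma 2, a run starting at $p_0$ visits the $m+1$ sites in order. It then takes $r-n_0-2$ further samples.

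The signals in $V_1$ that vanish on the first $n_0$ cells form a space of dimension at least $r-n_0-1$. So some unit signal $f$ in this space vanishes at every sample except possibly $p_1,\dots,p_t$. Only the last block contributes at these probes, so $|f(p_j)|\le2\tau/\sqrt M$. Setting these values to zero changes $f$ by an element of $K$ of norm at most $2\tau\sqrt{t/M}\le1/2$. Therefore
$$\Omega_k(S_{r+t-1})^k\le4+4\Delta^k\tau\sqrt{t/M}\le r^{O(1)}\Delta^k\tau/\sqrt N. \tag{12}$$

Next let $\mathcal T$ contain one node of each cell. Suppose that $\phi$ is a unit signal vanishing on $\mathcal T$ with $\|L^k\phi\|\le\Delta^k$. Then $e=(I-P_K)\phi$ has norm at most $1/N$. The average of $\phi$ on each cell is the negative of an entry of $e$ in that cell. So the part of $\phi$ on the cells has norm at most $\sqrt{N+1}/N\le1/4$. By (7), the projection onto $V$ of its part on the probes has norm at most $2\sqrt{(t+1)/M}\le1/4$. Thus $\|(I-P)\phi\|\ge1/2$, and
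$$\Omega_k^*(r)^k\ge\Omega_k(\mathcal T)^k\ge\Delta^k/2. \tag{13}$$

By (12) and (13), the $k$th power of the ratio is at least $\sqrt N/(r^{O(1)}\tau)$. Choose the longest ladder that satisfies $n\le r-t$ and (9). For large $C$, the ladder with $J=2$ qualifies. If the next longer ladder has too many columns, (6) gives $\tau\le r^{O(1)}/\Lambda$, which yields the second term of (5). Otherwise (6) gives $\tau\le r^{O(1)}\tau_0$, which yields the first term. ∎

### E. Arbitrary choice of the first node

**Proposition 1.** *Under the hypotheses of Theorem 2, there is a connected weighted graph on $2N$ nodes on which, for every run of order $k$, the ratio $\Omega_k^*(2r)/\Omega_k(S_{2r+t-1})$ is at least half the right side of (5).*

*Proof.* Take two copies of the graph above. Put $y=\mathbf 1+\eta e_{p_0}$ and $\nu=2N^2\eta$, where $\eta\to0^+$ with all other parameters fixed. Join the two copies of each node $x$ by an edge of weight $(\nu-(Ly)_x/y_x)/2>0$. The new Laplacian $L_\eta$ has eigenvectors $\mathbf 1$ and $(-y,y)$, with eigenvalues $0$ and $\nu$. Since $L_\eta\succeq L\oplus L$, its other eigenvalues are at least $1$.

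By symmetry, assume that the first node $v$ lies in the first copy. A unit smoothest signal for $\{v\}$ satisfies $L_\eta^{2k}\phi=\mu\phi+\alpha e_v$ with $\mu\le\nu^{2k}$. Summing the entries gives $\alpha=O(\eta^2)$, so $\|L_\eta^{2k}\phi\|=O(\eta^2)$. Thus $\phi$ is within $O(\eta^2)$ of a multiple of $y_v\mathbf 1+(-y,y)$. That signal peaks at the second copy of $p_0$, with margin $\eta$. For small $\eta$, this node is sampled next.

Limits of unit smoothest signals are smoothest signals, and there are finitely many node sequences. So for small $\eta$, every run for $L_\eta$ is also a run for $L\oplus L$. In a run for $L\oplus L$, the nodes chosen in either copy form a run for $L$. This is because a nonzero restriction of a smoothest signal to one copy is smoothest for that copy.

Among the first $2r+t-1$ samples, either the first copy receives at most $r-1$ or the second receives at most $r+t-1$. In the former case $\Omega_k^k\le2$ by (1). So the upper bound in (12) holds for $L\oplus L$ in both cases. The lower bound in (13) holds for two copies of $\mathcal T$. Continuity in $\eta$ completes the proof. ∎

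## V. Examples on Unweighted Graphs of Bounded Degree

The graphs of Section IV are dense, and their weights depend on $k$. We now show that a polynomial loss requires neither feature.

**Theorem 3.** *For every $\varepsilon>0$ there are $c>0$ and arbitrarily large connected unweighted graphs of maximum degree $31$, each with a budget $r$ and a set $\mathcal T$ of $r$ nodes, such that the following holds for the normalized Laplacian. For every $k\le N^c$ and every run of order $k$,*
$$\Omega_k(S_r)\le1/N,\qquad\sigma(S_r)\le\exp(-N^c),$$
*whereas*
$$\Omega_k(\mathcal T)\ge N^{-1/(2k)-\varepsilon},\qquad\sigma(\mathcal T)\ge N^{-1/2}.$$

### A. Construction of the graph

Fix an integer $p\ge16$ with $p>10/\varepsilon$. Let $n$ be large and even, and put
$$r=3n,\qquad Q=n^{12},\qquad M=Q^p,\qquad\theta=\frac1{3Q^4M}.$$
Asymptotic notation refers to $n\to\infty$. It is uniform over $k\le n$ and over the steps of a run. We use cubic graphs whose Laplacian spectral gap is at least an absolute constant. Such expanders exist for every large even order [18].

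1. Take nodes $x_1,\dots,x_n$, and join $x_i$ to $x_{i+1}$ by a path of length $Q^5$.
2. For each $i$, take two *twins* $a_i,b_i$ and an *anchor* $g_i$. Join each twin to $x_i$ by a path of length $12Q^5$, and to $g_i$ by a path of length $Q^4$. The twins and anchors are the *terminals*, and they form $\mathcal T$.
3. Identify each terminal $v$ with one node of its own cubic expander of order $M_v$. Take $M_{g_i}=QM$ and $M_{a_i}=M_{b_i}=M(1-i/n^3)$, with identical rooted expanders at $a_i$ and $b_i$.
4. Attach pendant nodes to raise the degree of each anchor to $30$ and the degree of $x_1$ to $31$.

Twins have degree $5$. Apart from $x_1$ and the terminals, all nodes have degree at most $4$. We have $N=(1+o(1))nQM$. The nodes of the pieces with index $i$ have *level* $i$. This includes $x_i$ and the interior of the path from $x_i$ to $x_{i+1}$.

We change variables to $f=D^{-1/2}\phi$. The operator becomes $\mathcal L=I-D^{-1}W$, and the inner product becomes $\langle f,g\rangle=\sum_xd_xf(x)g(x)$. The algorithm now maximizes $d_xf(x)^2$. We write
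$$\mathcal E(f)=\langle f,\mathcal Lf\rangle,\qquad A=(\mathcal L/\theta)^{2k},\qquad\hat f(v)=\sqrt{3M_v}\,f(v)\quad(v\in\mathcal T).$$
The Euclidean norm of $\hat f$ is denoted by $|\hat f|$. Let $Hf$ be the harmonic extension of $f_{\mathcal T}$, which is constant on each expander.

Call $f$ *slow* if $\|\mathcal Lf\|\le\lambda_r\|f\|$. Signals in $V$ are slow. By (1), so are the smoothest signals for sets of fewer than $r$ nodes.

**Lemma 3.** *The eigenvalues satisfy*
$$\lambda_n=O(\theta/Q^2),\qquad\theta\le\lambda_{n+1}\le\lambda_r\le(1+O(n^{-2}))\theta,\qquad1/\lambda_{r+1}=O(Q^{10}).$$
*Every slow signal satisfies*
$$\|f-Hf\|_\infty=o(\|f\|_\infty),\qquad\|f\|^2=(1+O(Q^{-2}))|\hat f|^2, \tag{14}$$
$$Q^4\mathcal E(f)=\sum_i\sum_{v\in\{a_i,b_i\}}(f(v)-f(g_i))^2+O(Q^{-1})\sum_{v\in\mathcal T}f(v)^2. \tag{15}$$
*With $\alpha_i=(1-i/n^3)^{-2k}$, every $f\in V$ satisfies*
$$\langle f,Af\rangle=\sum_i\alpha_i\big(\hat f(a_i)^2+\hat f(b_i)^2\big)+O(n^{-5})|\hat f|^2. \tag{16}$$

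By (14), a signal in $V$ is determined by its terminal values, and these values can be prescribed freely. Hence there are coefficients $y_v$ such that $f(x_1)=\sum_{v\in\mathcal T}y_vf(v)$ on $V$. Most of them are exponentially small, so we need to know them with a small relative error.

**Lemma 4.** *Uniformly in $i$, we have $y_{a_i}=y_{b_i}=\Theta((2/3)^i)$ and $y_{g_i}=o(y_{a_i})$. The $y_{a_i}$ are positive, and*
$$7/6-o(1)\le y_{a_i}/y_{a_{i+1}}\le3/2+o(1).$$

Both lemmas are proved in the Appendix.

### B. Behavior of the algorithm

**Proposition 2.** *For $k\le n$, every run first takes $x_1$, then all anchors, and then the twins in order of level. Thus $S_r$ consists of $x_1$ and all terminals except one twin of level $n$.*

*Proof.* The first smoothest signal is constant, so the run takes $x_1$, the unique node of largest degree. At each later step, (14) and the maximum principle give $\|f\|_\infty=(1+o(1))\max_{\mathcal T}|f|$. Terminals have degree at least $5$, and all other unsampled nodes have degree at most $4$. So the next sample is always a terminal.

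*Step 1: at least two anchors are unsampled.* Here $|S|\le n-1$, so (1) gives $\mathcal E(f)\le\lambda_n\|f\|^2$. Hence $Q^4\mathcal E(f)=O(n/Q)\|f\|_\infty^2$. By (15), the value at each twin differs from the value at its anchor by $o(\|f\|_\infty)$. Anchors have the larger degree, so an anchor is chosen.

*Step 2: only the anchor $g_j$ is unsampled.* Take $f_0\in V$ with value $1$ at $g_j$, value $-y_{g_j}/y_{a_j}=o(1)$ at $a_j$, and value $0$ at the other terminals. It vanishes on $S$. By (14) and (15),
$$\mathcal E(f_0)/\theta=(2+o(1))\|f_0\|^2/Q.$$
The eigenvalue bounds of Lemma 3 give $A\preceq(1+o(1))\mathcal L/\theta$ on $V$. They also give $\mathcal L/\theta\preceq A+O(Q^{-2})I$ on all signals. Every smoothest signal therefore satisfies $\mathcal E(f)/\theta\le(2+o(1))\|f\|^2/Q$. By (14), this implies
$$Q^4\mathcal E(f)\le2f(g_j)^2+o(\|f\|_\infty^2).$$
By (15), every twin $v$ has $|f(v)|\le(1+\sqrt2)|f(g_j)|+o(\|f\|_\infty)$. Since $5(1+\sqrt2)^2<30$, the run takes $g_j$.

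*Step 3: reduction to a small matrix.* Suppose now that the set $U$ of unsampled terminals consists of one or both twins of level $i$ and all twins of higher level, with $|U|\ge2$. Write a signal vanishing on $S$ as $f+e$, where $f\in V$ and $e\perp V$. Put $u=\hat f_U$, and put $\gamma_v=y_v/\sqrt{3M_v}$ for $v\in U$.

Since $f=-e$ at the sampled terminals, the pair $(u,e)$ determines the signal. The only constraint on this pair comes from $x_1$:
$$\gamma^\top u=\sum_{v\in S\cap\mathcal T}y_ve(v)-e(x_1).$$
The right side is a nonzero functional on $V^\perp$. Indeed, it is represented by a nonzero signal supported on $S$, and (14) excludes such a signal from $V$. For given $u$, the minimum of $\langle e,Ae\rangle$ is therefore $\kappa(\gamma^\top u)^2$ for some $\kappa\in(0,\infty)$. The value of $\kappa$ will not matter. Define
$$Z=\operatorname{diag}(\alpha_{\operatorname{level}(v)})_{v\in U}+\kappa\gamma\gamma^\top,$$
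and let $\mu$ be its smallest eigenvalue. Since $|U|\ge2$, we have $\mu\le\alpha_n\le2$.

Whenever $\langle e,Ae\rangle=O(1)$, Lemma 3 gives $\|e\|=O(\theta Q^{10})$, and hence $|\hat e|=O(Q^{-1})$. Take a unit lowest eigenvector of $Z$ together with its optimal $e$. By (14) and (16), the resulting signal has Rayleigh quotient at most $\mu+O(n^{-5})$ for $A$. The same estimates, applied to a unit smoothest signal, now give
$$|u|=1+O(n^{-5}),\qquad u^\top Zu\le\mu+O(n^{-5}). \tag{17}$$
The value of this smoothest signal at $v\in U$ is $(u_v+O(Q^{-1}))/\sqrt{3M_v}$, and $M_v=(1+o(1))M$. It remains to locate the largest entry of $u$. We use the bound $\alpha_{l+1}-\alpha_l\ge n^{-3}$.

*Step 4: both twins of level $i$ are unsampled.* Their difference is orthogonal to $\gamma$, so $\mu=\alpha_i$. By (17), the part of $u$ on higher levels has norm $O(1/n)$. A twin of level $i$ is chosen.

*Step 5: only one twin $w$ of level $i<n$ is unsampled.* Test $Z$ with the vector that equals $1$ at $w$, equals $-\gamma_w/(2\gamma_{a_{i+1}})$ at both twins of level $i+1$, and is zero elsewhere. It is orthogonal to $\gamma$. By Lemma 4, more than a third of its squared norm lies at $w$. Hence $\mu\le\alpha_{i+1}-n^{-3}/3$. The second eigenvalue of $Z$ is at least $\alpha_{i+1}$. By (17), $u$ is within $O(1/n)$ of a unit lowest eigenvector $u^*$.

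This eigenvector satisfies
$$(\alpha_{\operatorname{level}(v)}-\mu)u_v^*=-\kappa(\gamma^\top u^*)\gamma_v.$$
If $\gamma^\top u^*$ were zero, then $u^*$ would be supported on $w$, which is impossible because $\gamma_w>0$. Choose the sign so that $\gamma^\top u^*<0$. The entries above level $i$ are then positive, equal within each level, and decreasing with the level. The inequality $\gamma^\top u^*<0$ forces $\gamma_w|u_w^*|>2\gamma_{a_{i+1}}u^*_{a_{i+1}}$. By Lemma 4,
$$|u_w^*|\ge(4/3-o(1))\max_{v\ne w}|u_v^*|.$$
In particular $|u_w^*|\ge(2n)^{-1/2}$, so this margin survives an error of $O(1/n)$. The run takes $w$. ∎

*Proof of Theorem 3.* Let $f\in V$ equal $1$ at the omitted twin and $0$ at the other terminals. Then $\|f\|\ge\sqrt M$. Its only nonzero sample is $f(x_1)=O((2/3)^n)$, so $\sigma(S_r)\le(2/3)^n$. Setting this sample to zero and using $\|\mathcal L\|\le2$ gives
$$\Omega_k(S_r)^k\le2\big(\lambda_r^k+2^k(2/3)^n\big).$$
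For $k\le\sqrt n$, it follows that $\Omega_k(S_r)=O(\theta)=o(1/N)$.

On the other hand, (14) gives $\sigma(\mathcal T)^2\ge1/(QM)\ge2/N$. By (2) and Lemma 3,
$$\Omega_k(\mathcal T)\ge\lambda_{r+1}N^{-1/(2k)}\ge N^{-1/(2k)-\varepsilon}.$$
Finally, take $c=1/(24p+30)$, so that $N^c\le\sqrt n$ for large $n$. ∎

## VI. Conclusion

We have bounded the approximation ratio of the greedy spectral-proxy rule for every variation operator. For weighted combinatorial Laplacians with $r$ large and $N$ at least a fixed power of $r$, the bound without oversampling is attained up to powers of $r$. In that regime a constant ratio requires an order at least proportional to $r$, whereas a rank-revealing selection needs only $k=O(\log N)$. Extra samples repair this, at the rate given in Corollary 1. These are worst-case statements, and they do not conflict with the experiments in [1].

Several questions remain open. For fixed $t\ge2$, our two bounds have different constants in the exponent. The examples do not cover budgets proportional to $N$. We also do not know whether Theorem 3 has an analogue for the combinatorial Laplacian, since its proof uses the degrees to steer the selection.

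## Appendix: Low Frequencies of the Unweighted Graph

Call a node *light* if it lies in no expander. The light nodes have total degree $O(nQ^5)$. Let $G$ be the Green function with zero boundary values on $\mathcal T$, so that
$$(f-Hf)(x)=\sum_{x'\notin\mathcal T}G(x,x')\,d_{x'}\,\mathcal Lf(x'). \tag{18}$$
The value $G(x,x')$ is the effective resistance from $x'$ to $\mathcal T$, multiplied by the probability that a random walk from $x$ reaches $x'$ before $\mathcal T$. It vanishes when $\mathcal T$ separates the two nodes. Within an expander it is $O(1)$, by the spectral gap.

Consider a function that vanishes on $\mathcal T$ and is harmonic away from $\mathcal T$ and one node $x_j$. For $i\ne j$, its values $z_i$ at the nodes $x_i$ satisfy $z_{i-1}+z_{i+1}=\frac{13}6z_i$, with the conventions $z_0=z_1$ and $z_{n+1}=z_n$. So $z_i$ is proportional to $\cosh((i-\frac12)\log\frac32)$ for $i\le j$, and to $\cosh((n-i+\frac12)\log\frac32)$ for $i\ge j$.

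Let $h_v$ be the harmonic extension of the indicator of a terminal $v$. Suppose that $x$ is light of level $i$, and that the light node $x'$ and the terminal $v$ have level $j$. The formulas above give
$$G(x,x')=O\big(Q^5(2/3)^{|i-j|}\big),\qquad h_v(x)=O\big((2/3)^{|i-j|}\big). \tag{19}$$
Moreover,
$$h_{g_i}(x_1)=0,\qquad h_{a_i}(x_1)=h_{b_i}(x_1)=\frac{G(x_i,x_1)}{12Q^5}\propto\cosh\big((n-i+\tfrac12)\log\tfrac32\big). \tag{20}$$
The values $h_v(x_1)$ sum to one. So $h_{a_i}(x_1)=\Theta((2/3)^i)$, and the ratios of consecutive values lie in $[7/6,3/2]$.

*Proof of Lemma 3.* For every $f$ we have $\|Hf\|^2=(1+O(nQ^5/M))|\hat f|^2$. The paths of length $Q^4$ contribute exactly the main term of (15) to $Q^4\mathcal E(Hf)$. The other paths contribute $O(Q^{-1})\sum_vf(v)^2$, as one sees by comparing with the extension that vanishes at every $x_i$.

Using all harmonic extensions as test signals gives $\lambda_r=O(\theta)$. Using those with $f(a_i)=f(b_i)=f(g_i)$ for every $i$ gives $\lambda_n=O(\theta/Q^2)$.

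If $f$ has zero average on each of the $r$ expanders, then its squared norm on them is $O(\mathcal E(f))$. Each level has $O(Q^5)$ light nodes, and each of them is joined to a terminal by a path of length $O(Q^5)$ within that level. Cauchy–Schwarz along these paths gives $\|f\|^2=O(Q^{10})\mathcal E(f)$. Hence $1/\lambda_{r+1}=O(Q^{10})$.

Let $f$ be slow. Cauchy–Schwarz in (18) gives
$$\|f-Hf\|_\infty=O\big(\sqrt{QM}+Q^5\sqrt{nQ^5}\big)\|\mathcal Lf\|=O\big(\theta\sqrt{QM}\big)\|f\|.$$
The graph has total degree $O(nQM)$. So $f-Hf$ has relative size $O(\theta QM\sqrt n)=O(Q^{-2})$, both in $\|\cdot\|$ and in $\|\cdot\|_\infty$. This proves (14). Next,
$$\mathcal E(f)-\mathcal E(Hf)=\langle f-Hf,\mathcal Lf\rangle=O(\theta Q^{-2})\|f\|^2,$$
which proves (15).

Let $K_0$ be the diagonal matrix with entry $0$ at each anchor and entry $(1-i/n^3)^{-1}$ at each twin of level $i$. In the coordinates $\hat f$ on $V$, the Gram matrix is $I+O(Q^{-2})$ by (14). The form $\mathcal E/\theta$ has matrix $K_0+O(Q^{-1/2})$ by (15). Both errors are in operator norm, and $Q^{-1/2}=n^{-6}$. The min-max principle gives the remaining eigenvalue bounds.

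The operator $\mathcal L/\theta$ on $V$ also has matrix $K_0+O(n^{-6})$. Since $\|K_0\|=1+O(n^{-2})$ and $k\le n$, its $2k$th power is $K_0^{2k}+O(n^{-5})$. This proves (16). ∎

*Proof of Lemma 4.* For $z\in[2/3,1]$, define
$$\|f\|_{(z)}=\max_xz^{\operatorname{level}(x)}|f(x)|,$$
and let $[f]_z$ be the same maximum taken over terminals only. By (18) and (19), every signal satisfies
$$\|Hf\|_{(z)}=O(n)[f]_z,\qquad\|f-Hf\|_{(z)}=O(QM)\|\mathcal Lf\|_{(z)}. \tag{21}$$
Consider the continuous function
$$\xi(z)=M\max_{0\ne f\in V}\|\mathcal Lf\|_{(z)}/\|f\|_{(z)}.$$
For $f\in V$, the signal $\mathcal Lf$ also lies in $V$. So (14) gives
$$\|\mathcal Lf\|_\infty=O(\|\mathcal Lf\|/\sqrt M)=O(\theta\sqrt{nQ})\|f\|_\infty,$$
and thus $\xi(1)\le Q^{-3}$.

We claim that $\xi(z)\le Q^{-2}$ implies $\xi(z)\le Q^{-3}$. Under this hypothesis, (21) gives
$$\|u-Hu\|_{(z)}=O(Q^{-1})\|u\|_{(z)},\qquad\|u\|_{(z)}=O(n)[u]_z\qquad(u\in V). \tag{22}$$
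Take $f\in V$ and $u=\mathcal Lf$. Let the terminal $v$, of level $j$, attain $[u]_z$. By (22), $u=(1+O(n/Q))u(v)$ on the expander of $v$, where $h_v=1$. On the other expanders $h_v=0$. By (19) and (22), the light nodes contribute $O(n^2Q^5)|u(v)|$ to $\langle h_v,u\rangle$. Therefore
$$z^j|\langle h_v,u\rangle|\ge M[u]_z.$$

On the other hand, $\mathcal Lh_v$ is supported on $\mathcal T$, so $\langle h_v,u\rangle=\langle h_v,\mathcal LHf\rangle$. This is the net current of $Hf$ out of $v$. That current flows along two paths of length at least $Q^4$, whose ends have level $j$. Hence, by (22),
$$z^j|\langle h_v,u\rangle|=O(Q^{-4})\|Hf\|_{(z)}=O(Q^{-4})\|f\|_{(z)}.$$
The last two displays and (22) give $\xi(z)=O(nQ^{-4})\le Q^{-3}$, which proves the claim.

By continuity, $\xi(2/3)\le Q^{-3}$, so (22) holds at $z=2/3$. Apply it to the signal in $V$ whose terminal values are the indicator of a terminal $v$ of level $j$. Evaluating at $x_1$ gives
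$$|y_v-h_v(x_1)|=O(n/Q)\,(2/3)^j.$$
The estimates in the lemma now follow from (20). Finally, $y_{a_i}=y_{b_i}$ because exchanging the two twins, together with their paths and expanders, is an automorphism that fixes $x_1$ and preserves $V$. ∎
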